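# Sequential Estimation of a Regression Function from Dependent Observations: Guaranteed Accuracy and Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function of $d$ variables and known Hölder smoothness $\beta$ is estimated at a point from dependent regressors and correlated noises. As in the work of Politis and Vasiliev, the noises are conditionally centred, and their conditional covariances are bounded by a known function $\varphi$ decreasing to zero.

We construct a sequential plan whose non-asymptotic mean square error bound does not involve the distribution of the regressors. Suppose that the conditional laws of the regressors dominate a multiple of Lebesgue measure near the point. Then expected duration $n$ yields an error of order $n^{-r}+n^{-1}\sum_{k<n}\varphi(k)$, where $r=2\beta/(2\beta+d)$, and this order is minimax.

The exact minimax constant over all sequential plans is found when $n^r\varphi(n)\to0$, and when $\varphi$ is regularly varying with negative index and $n^r\varphi(n)\to\infty$. Truncated plans attain the same constants on a sample of fixed size. For fixed sample size the constant is also found when $n^r\varphi(n)$ has a positive finite limit.

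**Keywords:** Non-parametric regression; Dependent observations; Sequential plan; Guaranteed accuracy; Minimax constant; Long memory.

**Subject Classifications:** 62C20; 62G08; 62G20; 62L12; 62M10.

## 1. INTRODUCTION

We study estimation of the value $f(x^0)$ of an unknown function $f:\mathbb R^d\to\mathbb R$ from successively observed pairs $(Y_i,x_i)$ related by

$$Y_i=f(x_i)+\delta_i,\qquad i\ge1. \tag{1.1}$$

The regressors $X=(x_i)$ need not be stationary or mixing. The noises $\Delta=(\delta_i)$ may be correlated and may influence later regressors.

Following the sequential approach of Wald (1947) and the truncation method of Konev and Pergamenshchikov (1990), Politis and Vasiliev (2013) evaluated the Nadaraya–Watson estimator at a stopping time. For $d=1$ and expected duration of order $n$, their Theorem 3.1 bounds the mean square error (MSE) by a quantity of order

$$h^{2\varrho}+\frac{\varphi(l)}{h}+\frac{l}{nh},\qquad \varrho=\beta\wedge(\beta_x+1). \tag{1.2}$$

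Here $h$ is the bandwidth, $l\ge1$ is arbitrary and $\varphi$ bounds the conditional covariances of the noises. The numbers $\beta$ and $\beta_x$ are the smoothness of $f$ and of the conditional densities of the regressors. The bound deteriorates for rough designs. It also loses a logarithmic factor when $\varphi$ decays geometrically, and a power of $n$ when $\varphi$ decays polynomially.

Related results use other assumptions on the noises. Delattre and Gaïffas (2011) obtain adaptive bounds for sub-Gaussian martingale differences, with optimal rates for $\beta\le1$. Arkoun and Pergamenchtchikov (2013) find a sharp constant in a varying-coefficient autoregression with independent innovations, on classes where the bias is negligible. Bertin et al. (2026) treat mixing regressors and independent Gaussian noises, with a rate that depends on the smoothness of the design.

For correlated noises independent of a random design, Yang (2001) showed that the minimax $L_2$ rate is the worse of two rates, one set by the function class and one by the dependence. See also Efromovich (1999), and Csörgő and Mielniczuk (1999) for a corresponding dichotomy in limit laws. Caron Parte et al. (2026) study penalized estimators under bounds on the covariances given the whole design. We know of no determination of the minimax risk in the model of Politis and Vasiliev.

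This paper has two aims. The first is to replace (1.2) by a bound of minimax order for every $\beta$, $d$ and $\varphi\downarrow0$, keeping only the lower bound from their assumption on the design. The second is to find exact constants. Table 1 illustrates the gain; $c$ is the lower bound for the design density and $\sigma^2=\varphi(0)$.

**Table 1.** The case $d=\beta=1$ with expected duration $n$.

| $\varphi(k)$ | Best order in (1.2) | Asymptotic minimax MSE, attained below |
|---|---|---|
| geometric | $(\log n/n)^{2/3}$ | $3^{-1/3}(L\sigma^2/(cn))^{2/3}$ |
| $\sim A/k$ | $n^{-1/3}$ | $3^{-1/3}(L\sigma^2/(cn))^{2/3}$ |
| $\sim A/\sqrt k$ | $n^{-2/9}$ | $2.62\ldots\,An^{-1/2}$ |

Our plan collects observations in rounds and cancels the quadrature error of each round in the next one. This device is related to online debiasing (Deshpande et al., 2018; Khamaru et al., 2021) and to sigma-delta quantization (Daubechies and DeVore, 2003).

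The lower bounds use the hardest one-dimensional subproblem of Donoho and Liu (1991) and Donoho (1994). Within it we construct a noise for which the posterior variance does not depend on the responses, so that stopping rules cannot exploit them. The construction combines two-point least favourable laws, as in Hodges and Lehmann (1950), with a discrete analogue of the parabolic martingale of Émery (1989).

Section 2 lists the assumptions. Sections 3 and 4 treat sequential and truncated plans. Section 5 gives examples and Section 6 concludes. All proofs are in Section 7.

## 2. PROBLEM SET-UP AND ASSUMPTIONS

Put $\mathcal F_i=\sigma\{x_1,\dots,x_i\}$. We write $\chi(\cdot)$ for an indicator and $|\cdot|$ for the Euclidean norm of a vector or the Lebesgue measure of a set. Let $\beta=p+\gamma$ with an integer $p\ge0$ and $\gamma\in(0,1]$. With $a$ a multi-index of order $|a|$, define

$$r=\frac{2\beta}{2\beta+d},\qquad [f]=\max_{|a|=p}\ \sup_{x\ne y}\frac{|\partial^af(x)-\partial^af(y)|}{|x-y|^\gamma}.$$

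**Assumption (f):** For some $L,M>0$ we have $[f]\le L$ and $|\partial^af(x^0)|\le M$ for $|a|\le p$.

**Assumption (X):** For some $c,\rho>0$ with $c(2\rho)^d<1$, all $i\ge1$ and all Borel sets $Q\subset x^0+[-\rho,\rho]^d$,

$$P(x_i\in Q\mid\mathcal F_{i-1})\ge c|Q|.$$

**Assumption (Δ):** For a non-increasing sequence $\varphi(k)\to0$ with $\sigma^2=\varphi(0)>0$,

$$E(\delta_i\mid\mathcal F_i)=0,\qquad |E(\delta_i\delta_j\mid\mathcal F_{i\vee j})|\le\varphi(|i-j|),\qquad i,j\ge1.$$

For $d=1$, Assumptions (f) and (Δ) are those of Politis and Vasiliev (2013), whose consistency condition also needs $\varphi\to0$. They require conditional densities that are uniformly smooth and lie between two positive constants at $x^0$. This implies Assumption (X), for any $c$ below their lower constant and small $\rho$.

Let $\mathcal P$ be the class of all pairs consisting of a function $f$ and a law of $(X,\Delta)$ that satisfy the three assumptions with given $\beta,L,M,c,\rho,\varphi$.

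Our kernels depend on rescaled time $z$ as well as on position $u$. Let $U(u)=(u^a)_{|a|\le p}$ be the column of monomials.

**Assumption (W):** The kernel $W(z,u)$ is a bounded Borel function on $[0,1]\times\mathbb R^d$ with bounded support, and $\iint W(z,u)U(u)\,du\,dz=U(0)$.

Denote the set of these kernels by $\mathcal W$. Let $\mathcal G$ consist of the functions $g$ with $[g]\le1$ and $\partial^ag(0)=0$ for $|a|\le p$. This set is convex and symmetric. By the Arzelà–Ascoli theorem it is compact for locally uniform convergence. Write $\|\cdot\|$ for the $L_2$ norm and

$$B(W)=\sup_{g\in\mathcal G}\Big|\iint Wg\Big|,\qquad \mu_W(z)=\int|W(z,u)|\,du,\qquad \mathcal E_\alpha(\mu)=\iint\frac{\mu(z)\mu(z')}{|z-z'|^{\alpha}}\,dz\,dz' .$$

## 3. SEQUENTIAL ESTIMATION WITH GUARANTEED ACCURACY

Assumption (Δ) controls a sum $\sum w_i\delta_i$ when each $w_i$ is $\mathcal F_i$-measurable. Local polynomial weights depend on later regressors and do not have this property. We therefore build adapted weights that reproduce polynomials up to a negligible error.

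### 3.1. The Sequential Procedure

Take $W\in\mathcal W$ vanishing for $u\notin[-R,R)^d$, where $R\ge1$. Divide this cube into congruent cubes $Q_1,\dots,Q_J$ of side $\eta$. Put

$$\Psi(u)=\Big(\int_{[-1,1)^d}UU^\top\Big)^{-1}U(u)\,\chi(u\in[-1,1)^d),\qquad C_\Psi=\sup_{g\in\mathcal G}\int|\Psi|(1+|g|).$$

Then $\int U\Psi^\top$ is the identity matrix.

Let $\omega$ be the supremum of $|U(u)-U(u')|\vee|g(u)-g(u')|$ over $g\in\mathcal G$ and points $u,u'$ in a common cell. Since $\omega\to0$ as $\eta\to0$, we may and always do require

$$\omega C_\Psi\le1/2. \tag{3.1}$$

Finally, choose a bandwidth $h>0$ and four positive integers: the number of rounds $T$, the quota $k\ge4$, the spacing $s$ and the minimal round length $m$. Write $u_i=(x_i-x^0)/h$.

**Definition 3.1.** Put $\nu_0=0$ and $e_0=0$. Round $t=1,\dots,T$ starts after time $\nu_{t-1}$ and uses the kernel

$$K_t(u)=\int_{(t-1)/T}^{t/T}W(z,u)\,dz-\Psi(u)^\top e_{t-1}.$$

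An index $i$ is *open* if none of the preceding $s-1$ indices has been accepted. An open index is *accepted* if $u_i$ lies in a cell $Q_j$ in which fewer than $k$ indices have been accepted during the current round. It then receives the weight $w_i=k^{-1}\int_{Q_j}K_t$. All other indices receive weight zero.

The round ends at the first time $\nu_t\ge\nu_{t-1}+m$ at which every cell has $k$ accepted indices. With $D_t$ the set of indices accepted in the round, put

$$e_t=\sum_{i\in D_t}w_iU(u_i)-\int K_tU .$$

The sequential plan is

$$\tau=\nu_T,\qquad f^*=\sum_{i=1}^{\tau}w_iY_i . \tag{3.2}$$

The following non-random quantities describe its properties:

$$\bar\mu=\sup_z\mu_W(z),\qquad \widehat W=|W|+2\omega\bar\mu|\Psi|,\qquad \mu_t=\int_{(t-1)/T}^{t/T}\mu_{\widehat W}(z)\,dz,$$

$$B_0=Lh^\beta B(W),\qquad B_1=2\omega\bar\mu\Big\{(1+C_\Psi)Lh^\beta+\frac{M(\exp(dh)-1)}{T}\Big\},$$

$$v_0=\frac{\sigma^2\eta^d}{kT}\|\widehat W\|^2,\qquad v_1=\sum_{t,t'=1}^T\mu_t\mu_{t'}\,\varphi\big(s\vee(|t-t'|-1)m\big),$$

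$$V=\Big(\sqrt{B_0^2+v_0+v_1}+B_1\Big)^2,$$

$$\pi_h=c(\eta h)^d,\qquad \ell=\max\Big\{m,\ Jks+\frac{k}{\pi_h}\Big\}+\frac{\sqrt k\log(12J)}{\pi_h}.$$

**Theorem 3.1.** *Let Assumptions (f) and (Δ) hold in model (1.1). The plan (3.2) has the following properties.*

1. *With no further condition on the regressors,*
$$E\big[(f^*-f(x^0))^2\chi(\tau<\infty)\big]\le V.$$
*If $\tau<\infty$ a.s., then also $|Ef^*-f(x^0)|\le B_0+B_1$.*

2. *If Assumption (X) holds and $Rh\le\rho$, then*
$$E\tau\le T\ell,\qquad P\big(\tau>T\ell+y\sqrt k/\pi_h\big)\le3^{-T}\exp(-y),\quad y\ge0 .$$

The proof is in Section 7.1.

### 3.2. Choice of Parameters and Minimax Risk

A general plan $(\tau,\hat f)$ consists of a stopping time of the observations and an estimator based on the first $\tau$ pairs. Independent randomization is allowed. Define

$$\mathcal R_n=\inf\Big\{\sup_{\mathcal P}E(\hat f-f(x^0))^2:\ \sup_{\mathcal P}E\tau\le n\Big\},\qquad \bar\varphi_n=\frac1n\sum_{j=0}^{n-1}\varphi(j).$$

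Fix $W\in\mathcal W$ and $\zeta\in(0,1)$. Choose the partition so that (3.1) holds and $\omega\le\zeta$. Then choose $k\ge4$ with $\log(12J)\le\zeta\sqrt k$. For large $n$ put

$$h=n^{-1/(2\beta+d)},\quad s=\Big\lfloor\frac{\zeta}{J\pi_h}\Big\rfloor,\quad m=\Big\lceil\frac{(1+\zeta)k}{\pi_h}\Big\rceil,\quad T=\Big\lfloor\frac{n}{(1+\zeta)m}\Big\rfloor. \tag{3.3}$$

These choices give $\ell\le(1+\zeta)m$, and hence $E\tau\le T\ell\le n$.

Two constants enter the result. The first is

$$C_*=r^r(1-r)^{1-r}\kappa^2L^{2-2r}\sigma^{2r},\qquad \kappa=\sup\{g(0):[g]\le1,\ \|g\|\le1\}.$$

It is finite because $\kappa\le B(W)+\|W\|$ for any $W\in\mathcal W$. The second is

$$\mathcal E_\alpha^*=\frac{\Gamma\big(\frac{1-\alpha}2\big)\Gamma(1+\alpha)}{\Gamma\big(\frac{1+\alpha}2\big)},\qquad 0<\alpha<1.$$

**Theorem 3.2.** *For the class $\mathcal P$ defined by Assumptions (f), (X) and (Δ), the following hold as $n\to\infty$.*

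1. *For every $\varphi$,*
$$\mathcal R_n\asymp n^{-r}+\bar\varphi_n .$$

2. *If $n^r\varphi(n)\to0$, then*
$$\mathcal R_n\sim C_*(cn)^{-r}.$$

3. *If $\varphi$ is regularly varying with index $-\alpha\in(-1,0)$ and $n^r\varphi(n)\to\infty$, then*
$$\mathcal R_n\sim\mathcal E^*_\alpha\,\varphi(n).$$

*The plan (3.2), (3.3) attains the order in assertion 1 for any fixed $W$ and $\zeta$. It attains the constants in assertions 2 and 3 for suitable $W$ and $\zeta$ varying slowly with $n$.*

The proof is in Section 7.2.

**Remark 3.1.** The number $C_*$ is the classical minimax constant for *linear* estimators in Gaussian white noise (Donoho and Liu, 1991; see Leonov, 1999, on the extremal problem). For $d=\beta=1$ we have $\kappa=(3/2)^{1/3}$, which gives the entries of Table 1. The number $\mathcal E^*_\alpha$ corresponds to the best linear unbiased estimator of a long-memory mean (Adenstedt, 1974).

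Theorem 3.2 shows that these values remain attainable under feedback and irregular designs, and that neither non-linear estimation nor optional stopping improves them on $\mathcal P$. Our least favourable noises are not Gaussian, and we do not claim the same lower bounds for the Gaussian subclass.

In the setting of assertion 2, a prescribed accuracy can be reached in asymptotically minimal time without knowing $c$.

**Corollary 3.1.** *Suppose that $n^r\varphi(n)\to0$. For small $\varepsilon>0$ there are plans $(\tau_\varepsilon,f^*_\varepsilon)$, not depending on $c$ or $\rho$, such that*

$$E\big[(f_\varepsilon^*-f(x^0))^2\chi(\tau_\varepsilon<\infty)\big]\le\varepsilon^2$$

*under Assumptions (f) and (Δ). For every fixed $c$ and $\rho$ they satisfy*

$$\sup_{\mathcal P}E\tau_\varepsilon\le(1+o(1))\,c^{-1}(C_*/\varepsilon^2)^{1/r},\qquad\varepsilon\to0.$$

*Any plans with MSE at most $\varepsilon^2$ throughout $\mathcal P$ satisfy the reverse inequality.*

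The proof is in Section 7.3.

## 4. TRUNCATED SEQUENTIAL ESTIMATION

Suppose now that at most $N$ observations are available. Let $\mathcal R_N^0$ be the minimax MSE over $\mathcal P$ of estimators based on them. Clearly $\mathcal R_N\le\mathcal R_N^0$.

### 4.1. The Truncated Procedure

**Definition 4.1.** The truncated version of (3.2) has duration $\tau\wedge N$ and estimator $f_N^*=f^*\chi(\tau\le N)$.

For $A\ge0$ put

$$\Lambda(A)=\inf_{W\in\mathcal W}\Big\{L^2B(W)^2+\frac{\sigma^2}{c}\|W\|^2+A\,\mathcal E_r(\mu_W)\Big\}. \tag{4.1}$$

**Theorem 4.1.** *Let Assumptions (f), (X) and (Δ) hold.*

1. *If $Rh\le\rho$ and $T\ell\le N$, then $E(f_N^*-f(x^0))^2\le V+M^23^{-T}$.*

2. *The three assertions of Theorem 3.2 hold for $\mathcal R_N^0$.*

3. *If $N^r\varphi(N)\to A\in(0,\infty)$, then $\mathcal R^0_N\sim\Lambda(A)N^{-r}$.*

*The bounds in assertions 2 and 3 are attained, in the sense of Theorem 3.2, by $f_N^*$ with parameters (3.3) and $n=N$.*

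The proof is in Section 7.4. In particular, $\mathcal R_N^0$ is determined up to a factor $1+o(1)$ whenever $\varphi(k)\sim Ak^{-\alpha}$ with $A,\alpha>0$.

### 4.2. Dependence of the Parameters on the Smoothness

The choice (3.3) uses $\beta$. Under Assumption (Δ) this cannot in general be avoided.

**Proposition 4.1.** *There are $C,\varepsilon_0>0$, depending only on $\mathcal P$, with the following property. Suppose an estimator based on $N$ observations has MSE at most $\varepsilon^2\le\varepsilon_0^2$ throughout $\mathcal P$. Then its MSE at some member of $\mathcal P$ with $f\equiv0$ is at least*

$$C\min\{\varepsilon^2,(N\varepsilon^{d/\beta})^{-1}\}.$$

The proof is in Section 7.5. Thus an estimator whose maximal risk is $N^{-r}$ up to logarithmic factors cannot gain a power of $N$ even at the zero function. Adaptation at a logarithmic price requires stronger conditions on the noises.

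## 5. EXAMPLES

### 5.1. Independent Inputs X and Δ

Let $x_i=\Phi_i(x_1,\dots,x_{i-1})+\epsilon_i$ with uniformly bounded $\Phi_i$ and i.i.d. $\epsilon_i$. Assumption (X) holds if the density of $\epsilon_i$ is bounded away from zero on compact sets, however rough it is.

Conditional densities need not exist at all. Suppose that $x_i$ repeats $x_{i-1}$ with probability $1/2$ and is otherwise drawn uniformly from $[0,1]^d$. Then (X) holds with $c=1/2$ at interior points.

Any centred stationary noise that is independent of $X$ and has covariances tending to zero satisfies (Δ) with $\varphi(k)=\sup_{j\ge k}|E\delta_1\delta_{1+j}|$. For stable autoregressive noises, and for covariances of order $k^{-\alpha}$ with $\alpha>r$, the MSE bound is asymptotically the same as for uncorrelated noises of equal variance.

### 5.2. Dependent Inputs X and Δ

Let $Y_i=f(Y_{i-1})+\delta_i$ with $f$ bounded. Suppose the $\delta_i$ are i.i.d., centred and independent of $Y_0$, with variance $\sigma^2$ and a density bounded away from zero on compact sets. Then (X) and (Δ) hold for $x_i=Y_{i-1}$, with $\varphi(k)=\sigma^2\chi(k=0)$. Under Assumption (f) we obtain the bound $(1+o(1))C_*(cn)^{-r}$ for every $\beta$, without smoothness of the innovation density.

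Feedback and long memory may also occur together. Let $x_{i+1}=\Phi(x_i)+\epsilon_i$, with $x_1=\epsilon_0$, $\Phi$ bounded and innovations as above. Let $\delta_i=\epsilon_i+\epsilon_i'$, where $(\epsilon_i')$ is independent of $(\epsilon_i)$ and is a noise of the kind described in Section 5.1. Then $E(\delta_i\delta_j\mid\mathcal F_j)=E\epsilon'_i\epsilon'_j$ for $i<j$, and both assumptions hold.

## 6. CONCLUSION

Under a lower bound on the conditional design distribution and a covariance envelope for the noises, the plans constructed here have guaranteed accuracy and minimax order of risk. Correlation has no first-order effect when $\varphi(n)=o(n^{-r})$. For regularly varying $\varphi$ of negative index with $n^r\varphi(n)\to\infty$, correlation alone determines the first-order risk.

In the boundary case $\varphi(n)\sim An^{-r}$ we have found the exact constant only for fixed sample size. Under a constraint on the expected duration, only the order is established in that case.

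## 7. APPENDIX

### 7.1. Proof of Theorem 3.1

*Weights.* In a completed round,

$$e_t=\sum_{j=1}^J\int_{Q_j}K_t(u)\,\frac1k\sum_{i\in D_t,\ u_i\in Q_j}\big(U(u_i)-U(u)\big)\,du .$$

Hence $|e_t|\le\omega\int|K_t|$, and the coordinate of $e_t$ with $a=0$ vanishes. The same calculation gives

$$\Big|\sum_{i\in D_t}w_ig(u_i)-\int K_tg\Big|\le\omega\int|K_t|,\qquad g\in\mathcal G. \tag{7.1}$$

Since $\int|K_t|\le\bar\mu/T+C_\Psi|e_{t-1}|$, induction and (3.1) show that, whenever these quantities are defined,

$$\int|K_t|\le\frac{2\bar\mu}T,\qquad |e_t|\le\frac{2\omega\bar\mu}T,\qquad |K_t(u)|\le\int_{(t-1)/T}^{t/T}\widehat W(z,u)\,dz. \tag{7.2}$$

*Systematic error.* Let $\tau<\infty$. By Assumption (W) and the definition of $\Psi$, we have $\sum_t\int K_tU=U(0)-\sum_te_{t-1}$. The quadrature errors therefore telescope:

$$\sum_iw_iU(u_i)=U(0)+e_T. \tag{7.3}$$

Write

$$f(x^0+hu)=\sum_{|a|\le p}\frac{h^{|a|}\partial^af(x^0)}{a!}u^a+Lh^\beta g(u),\qquad g\in\mathcal G.$$

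By (7.3), the weighted sum of the polynomial part differs from $f(x^0)$ by at most $M(\exp(dh)-1)|e_T|$. By (7.1) and (7.2),

$$\Big|\sum_iw_ig(u_i)-\iint Wg\Big|\le\sum_t\Big(\omega\int|K_t|+C_\Psi|e_{t-1}|\Big)\le2\omega\bar\mu(1+C_\Psi).$$

Thus the *non-random* number $b_f=Lh^\beta\iint Wg$ satisfies

$$|b_f|\le B_0,\qquad \Big|\sum_iw_if(x_i)-f(x^0)-b_f\Big|\le B_1\quad\text{on }\{\tau<\infty\}. \tag{7.4}$$

*Stochastic error.* On every sample path, (7.2) and the Cauchy–Schwarz inequality give

$$\sigma^2\sum_iw_i^2\le\frac{\sigma^2\eta^d}k\sum_t\|K_t\|^2\le v_0 .$$

The absolute weights in round $t$ sum to at most $\mu_t$. Distinct accepted indices from rounds $t$ and $t'$ are at least $s\vee(|t-t'|-1)m$ apart. Therefore $\sum_{i\ne j}|w_iw_j|\varphi(|i-j|)\le v_1$.

Each $w_i$ is bounded and $\mathcal F_i$-measurable. By Assumption (Δ), every partial sum $\sum_{i\le n}w_i\delta_i$ has mean zero and second moment at most $v_0+v_1$. At most $JkT$ weights are non-zero, so the partial sums converge a.s. to a variable $\Xi$. Uniform integrability and Fatou's lemma give $E\Xi=0$ and $E\Xi^2\le v_0+v_1$.

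Consequently $E(b_f+\Xi)^2\le B_0^2+v_0+v_1$. Assertion 1 follows from (7.4) and Minkowski's inequality.

*Duration.* Suppose $\nu_{t-1}<\infty$, and condition on $\mathcal F_{\nu_{t-1}}$. Let $N_j$ count the open indices in round $t$ up to the one that fills the quota of $Q_j$.

Whether $i$ is open is known at time $i-1$. While the quota of $Q_j$ is unfilled, each open index is accepted there with conditional probability at least $\pi_h$. So $N_j$ is a sum of $k$ waiting times, each conditionally dominated by a geometric variable with parameter $\pi_h$. Such a variable is stochastically dominated by $1+\xi/\pi_h$, with $\xi$ standard exponential. Hence

$$E\big[\exp\{\lambda(\pi_h(N_j-k)-k)\}\mid\mathcal F_{\nu_{t-1}}\big]\le\Big(\frac{\exp(-\lambda)}{1-\lambda}\Big)^k\le\exp(k\lambda^2),\qquad0\le\lambda\le\tfrac12 .$$

Put $Z_t=\max_j(\pi_h(N_j-k)-k)_+$ and take $\lambda=k^{-1/2}$. Then

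$$E\big[\exp(Z_t/\sqrt k)\mid\mathcal F_{\nu_{t-1}}\big]\le1+J\exp(1)\le4J. \tag{7.5}$$

Before the last acceptance of the round, at most $Jk(s-1)$ of its indices fail to be open, including those blocked by the preceding round. Therefore

$$\nu_t-\nu_{t-1}\le\max\{m,\ Jks+k/\pi_h\}+Z_t/\pi_h .$$

By induction all rounds end a.s., and (7.5) gives $E\exp(\sum_tZ_t/\sqrt k)\le(4J)^T$. Jensen's inequality now bounds $E\tau$, and Markov's inequality gives the tail bound. ∎

### 7.2. Proof of Theorem 3.2

Extend $\varphi$ to real arguments by $\varphi(y)=\varphi(\lceil y\rceil)$. If it is regularly varying with index $-\alpha\in(-1,0)$, we use three standard facts (Bingham et al., 1987, Section 1.5):

- $\varphi(yz)/\varphi(y)\to z^{-\alpha}$ as $y\to\infty$, uniformly on compact subsets of $(0,\infty)$;
- $\varphi(yz)/\varphi(y)\le2z^{-\alpha/2}$ for $z\ge1$ and large $y$ (Potter's bound);
- $\sum_{j\le n}\varphi(j)\sim n\varphi(n)/(1-\alpha)$ (Karamata's theorem).

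We also use the classical solution of the Riesz energy problem (Landkof, 1972, Chapter II). Among probability measures on $[0,1]$, the energy $\mathcal E_\alpha$ is minimized by the Beta law with both parameters $(1+\alpha)/2$, whose potential is constant on $[0,1]$. Evaluating the potential at $0$ shows that the minimum is $\mathcal E^*_\alpha$.

#### 7.2.1. Two lemmas

In all lower bounds the regressors are i.i.d., with a density that is at most $c$ everywhere and equals $c$ on $x^0+[-\rho,\rho]^d$. This density may be taken infinitely differentiable.

**Lemma 7.1.** *Let $f_0$ satisfy Assumption (f). Let $(\Sigma_{ij})_{i,j\ge1}$ be symmetric, with $\mathcal F_{i\vee j}$-measurable entries, $|\Sigma_{ij}|\le\varphi(|i-j|)$, and positive definite leading blocks $\Sigma_n$. Put $\mathbf f_n=(f_0(x_i))_{i\le n}$, $I_n=\mathbf f_n^\top\Sigma_n^{-1}\mathbf f_n$ and $I_0=0$.*

*There are two members of $\mathcal P$ whose equal mixture, with expectation $\bar E$, has the following properties. Each $x_i$ is independent of the earlier observations, and every plan with a.s. finite duration satisfies*

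$$\sup_{\mathcal P}E(\hat f-f(x^0))^2\ge f_0(x^0)^2\,\bar E\frac1{1+I_\tau}.$$

*Proof.* Condition on the whole sequence $X$. Let $C_n$ be the nested lower triangular Cholesky factors of $\Sigma_n$, and let $(a_i)_{i\le n}=C_n^{-1}\mathbf f_n$. Then $a_i$ is $\mathcal F_i$-measurable and $I_n=\sum_{i\le n}a_i^2$. The numbers $q_n=\{I_n/(1+I_n)\}^{1/2}$ are non-decreasing.

Define a Markov chain of signs, starting from a fair sign $\xi_0$, by

$$P(\xi_n=\xi_{n-1}\mid\xi_0,\dots,\xi_{n-1})=\tfrac12(1+q_{n-1}/q_n),$$

with $0/0=1$. Then $q_n\xi_n$ is a bounded martingale. Given the chain, draw a sign $\vartheta$ with mean $\lim q_n\xi_n$. The joint law is invariant under a change of all signs. In particular, $\vartheta$ is fair and independent of $X$.

Put $S_n=(1+I_n)q_n\xi_n$. By symmetry and the martingale property, for $n\le l$,

$$E(S_n\mid\vartheta)=\vartheta E(\vartheta S_n)=\vartheta I_n,\qquad E(S_nS_l\mid\vartheta)=E(S_nS_l)=I_n(1+I_l).$$

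Thus $\operatorname{Cov}(S_n,S_l\mid\vartheta)=I_n$.

If $a_n\ne0$, let $\tilde Y_n=(S_n-S_{n-1})/a_n$. If $a_n=0$, then $S_n=S_{n-1}$, and we let $\tilde Y_n$ be a new independent fair sign. Given $\vartheta$, the $\tilde Y_n$ are uncorrelated, with means $\vartheta a_n$ and unit variances. Define $(Y_i)_{i\le n}=C_n(\tilde Y_i)_{i\le n}$.

Given $(X,\vartheta)$, the noises $Y_i-\vartheta f_0(x_i)$ have mean zero and covariances $\Sigma_{ij}$. Conditioning on $\vartheta=\pm1$ therefore gives two members of $\mathcal P$, with $f=\pm f_0$. Under their mixture, the law of $Y_1,\dots,Y_{i-1}$ given $X$ depends only on $x_1,\dots,x_{i-1}$. This proves the independence claim.

Given $X$, the responses $Y_1,\dots,Y_n$ are functions of $\xi_0,\dots,\xi_n$ and the extra signs. They also determine $S_n=\sum_{i\le n}a_i\tilde Y_i$. Hence

$$\bar E(\vartheta\mid X,Y_1,\dots,Y_n)=q_n\xi_n,\qquad \operatorname{Var}(\vartheta\mid X,Y_1,\dots,Y_n)=\frac1{1+I_n}.$$

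On $\{\tau=n\}$ the posterior expected loss is thus at least $f_0(x^0)^2/(1+I_n)$. Summing over $n$ completes the proof. ∎

For $0<b\le1$ put $H_b(z)=(|z|+b)^{-r}$. This function is positive definite by Pólya's criterion. Let $\mathcal H_b$ be the reproducing kernel Hilbert space of $H_b(z-z')$ on $[0,1]$, with norm $\|\cdot\|_b$. Let $\mathcal E^b$ be the energy with kernel $H_b$, and define $\Lambda_b(A)$ by (4.1) with $\mathcal E^b$ in place of $\mathcal E_r$.

**Lemma 7.2.** *For $A>0$,*

$$\Lambda_b(A)\le\sup_{g,\theta}\frac{g(0)^2}{1+c\sigma^{-2}\iint(|g(u)|-\theta(z))_+^2\,du\,dz+\|\theta\|_b^2/A}, \tag{7.6}$$

*where $[g]\le L$ and $\theta\in\mathcal H_b$ is non-negative. Moreover,*

$$\Lambda(0)\le\sup_{[g]\le L}\frac{g(0)^2}{1+c\sigma^{-2}\|g\|^2}=C_*c^{-r}. \tag{7.7}$$

*Proof.* Let $\mathcal C$ be the set of tuples $(\lambda_0,\lambda_1,\lambda_2,G,\psi_1,\psi_2,\theta)$ with $\lambda_j\ge0$, $\sum\lambda_j^2\le1$ and

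$$G\in\lambda_0L\mathcal G,\qquad\|\psi_1\|\le\lambda_1\sigma/\sqrt c,\qquad\|\theta\|_b\le\lambda_2\sqrt A,\qquad|\psi_2(z,u)|\le\theta(z)\ \text{a.e.}$$

Here $\psi_1,\psi_2$ are functions on $[0,1]\times\mathbb R^d$. The set $\mathcal C$ is convex. It is compact if we use locally uniform convergence for $G$, the weak $L_2$ topology for $\psi_1$, the weak* $L_\infty$ topology for $\psi_2$, and uniform convergence for $\theta$.

For bounded $\mu\ge0$, the maximum of $\int\theta\mu$ over $\|\theta\|_b\le1$ is $\mathcal E^b(\mu)^{1/2}$. It is attained at a non-negative multiple of $H_b*\mu$. Consequently

$$\max_{\mathcal C}\iint W(\psi_1+\psi_2-G)=\Big\{L^2B(W)^2+\frac{\sigma^2}c\|W\|^2+A\mathcal E^b(\mu_W)\Big\}^{1/2}.$$

The integral is affine in $W$, and affine and continuous on the compact convex set $\mathcal C$. By the minimax theorem (Fan, 1953), the infimum over $\mathcal W$ and the maximum over $\mathcal C$ may be interchanged. So one tuple satisfies

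$$\iint W(\psi_1+\psi_2-G)\ge\Lambda_b(A)^{1/2}\quad\text{for all }W\in\mathcal W .$$

A linear functional bounded below on an affine space is constant there. This functional therefore vanishes on all bounded $W$ of bounded support with $\iint WU=0$. It follows that $\psi_1+\psi_2-G=P(u)$ a.e., where $P$ is a polynomial of degree at most $p$ and $P(0)\ge\Lambda_b(A)^{1/2}$.

For $\lambda>\lambda_0$ put $g=(G+P)/\lambda$. Then

$$[g]\le L,\qquad g(0)=P(0)/\lambda,\qquad(|g|-\theta/\lambda)_+\le|\psi_1|/\lambda\ \text{ a.e.}$$

The ratio in (7.6) at $(g,\theta/\lambda)$ is at least $P(0)^2/(\lambda^2+\lambda_1^2+\lambda_2^2)$. Letting $\lambda\downarrow\lambda_0$ proves (7.6).

When $A=0$ we have $\theta=\psi_2=0$, and the same argument proves the inequality in (7.7). By dilation and scaling, the supremum of $g(0)$ under $[g]\le L$ and $\|g\|\le y$ is $\kappa L^{1-r}y^r$. The equality in (7.7) follows from $\sup_{x>0}x^r/(1+x)=r^r(1-r)^{1-r}$. ∎

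#### 7.2.2. Upper bounds

Fix $W$ and $\zeta$, and use (3.3). Then $s\le m$, $Ts\asymp n$, $Tm\sim n/(1+\zeta)$ and $T\asymp n^r$. Also

$$B_0^2=L^2B(W)^2n^{-r},\qquad v_0\sim(1+\zeta)^2\frac{\sigma^2}c\|\widehat W\|^2n^{-r},\qquad B_1\le(C\zeta+o(1))n^{-r/2}, \tag{7.8}$$

with $C$ independent of $\zeta$. As $\zeta\to0$, $\widehat W\to|W|$ uniformly on a fixed bounded support.

Put $\hat\mu=\sup\mu_{\widehat W}$. For an integer $y\ge1$, monotonicity of $\varphi$ bounds the part of $v_1$ with $|t-t'|\le y$ by

$$\frac{\hat\mu^2}T\Big\{3\varphi(s)+2\sum_{l=1}^y\varphi(lm)\Big\}\le\frac{5\hat\mu^2}{Ts}\sum_{j=1}^{ym}\varphi(j). \tag{7.9}$$

Taking $y=T$ gives $v_1=O(\bar\varphi_n)$. This proves the upper bound in assertion 1.

If $n^r\varphi(n)\to0$, then $n^r\bar\varphi_n\to0$, because $r<1$. By (7.8), $\limsup n^rV$ can be made arbitrarily close to $\Lambda(0)$ by choosing $W$ and then $\zeta$. Now (7.7) gives the upper bound in assertion 2.

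Next let $\varphi$ be regularly varying with index $-\alpha\in(-1,0)$. Fix $b\in(0,1)$ and take $y=\lceil bT\rceil$. By Karamata's theorem, (7.9) is eventually at most $C'b^{1-\alpha}\varphi(n)$, with $C'$ independent of $b$.

For the remaining pairs, $\varphi((|t-t'|-1)m)/\varphi(Tm)-|z-z'|^{-\alpha}\to0$, uniformly for $z,z'$ in the $t$-th and $t'$-th time intervals. Letting $n\to\infty$ and then $b\to0$ gives

$$\limsup_{n\to\infty}v_1/\varphi(n)\le(1+\zeta)^\alpha\mathcal E_\alpha(\mu_{\widehat W}). \tag{7.10}$$

Under the conditions of assertion 3, $B_0^2$, $v_0$ and $B_1^2$ are $o(\varphi(n))$. It remains to find $W\in\mathcal W$ with $\mathcal E_\alpha(\mu_W)$ close to $\mathcal E^*_\alpha$.

Truncating and renormalizing the Beta density gives a bounded probability density $\mu$ with energy close to $\mathcal E_\alpha^*$. Let $K^0$ be the uniform density on a small cube around the origin, and put

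$$K=K^0+\Psi^\top\Big(U(0)-\int K^0U\Big).$$

Then $\int KU=U(0)$, and $\int|K|\to1$ as the cube shrinks. The kernel $W(z,u)=\mu(z)K(u)$ has the required property.

In assertions 2 and 3, a diagonal choice of $W$ and $\zeta$ yields one sequence of plans attaining the constant.

#### 7.2.3. Lower bounds

*The term $n^{-r}$.* Take $g\in L_2$ with $[g]\le L$, and $h$ as in (3.3). The function $f_0(x)=h^\beta g((x-x^0)/h)$ satisfies (f) for large $n$. Apply Lemma 7.1 with $\Sigma_{ij}=\sigma^2\chi(i=j)$. Since $\{\tau\ge i\}$ is independent of $x_i$ and $\bar E\tau\le n$,

$$\bar EI_\tau=\sigma^{-2}\,\bar E\tau\ \bar Ef_0(x_1)^2\le c\sigma^{-2}\|g\|^2 .$$

Jensen's inequality and (7.7) give $\liminf n^r\mathcal R_n\ge C_*c^{-r}$ for every $\varphi$. This completes assertion 2.

For the other two bounds take $f_0\equiv M$ and $\Sigma_{ij}=\tilde\varphi(|i-j|)$, with $\tilde\varphi\le\varphi$ specified below. Put

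$$\lambda_j=\min\Big\{y^\top\Sigma_jy:\ \sum_{i=1}^jy_i=1\Big\},\qquad\lambda_0=\infty.$$

This sequence is non-increasing and $I_j=M^2/\lambda_j$. By Lemma 7.1, the maximal risk of a plan is at least

$$\bar E\,(M^{-2}+\lambda_\tau^{-1})^{-1}. \tag{7.11}$$

*The term $\bar\varphi_n$.* Put $d_l=\varphi(l-1)-\varphi(l)$ and $\tilde\varphi(j)=\sum_{l\ge1}d_l(1-j/l)_+$. Then $\tilde\varphi\le\varphi$. For $y\in\mathbb R^j$, extended by zeros,

$$\sum_{i,i'}y_iy_{i'}\Big(1-\frac{|i-i'|}l\Big)_+=\frac1l\sum_{x=1}^{j+l-1}\Big(\sum_{i=x-l+1}^{x}y_i\Big)^2\ge\frac{l}{j+l-1}\Big(\sum_iy_i\Big)^2. \tag{7.12}$$

The middle expression is positive for $y\ne0$, so $\Sigma_j$ is positive definite. Moreover,

$$\lambda_j\ge\frac12\sum_ld_l\min(1,l/j)=\bar\varphi_j/2.$$

The event $\{\tau\le2n\}$ has probability at least $1/2$, and $\bar\varphi_{2n}\ge\bar\varphi_n/2$. So (7.11) is at least $\frac12(M^{-2}+4/\bar\varphi_n)^{-1}$. This completes assertion 1.

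*The constant $\mathcal E_\alpha^*$.* The function

$$\varphi_1(y)=\alpha(\alpha+1)\int_y^\infty(x-y)x^{-2}\varphi(x)\,dx$$

is convex and decreasing. Substituting $x=yz$ and using Potter's bound shows that $\varphi_1\sim\varphi$.

Fix $\zeta\in(0,1)$ and put $\tilde\varphi(y)=(1-\zeta)\varphi_1(y+y_0)$. For large enough $y_0$ we have $\tilde\varphi\le\varphi$ at all non-negative integers. A convex sequence decreasing to zero is a non-negative mixture of the triangular sequences in (7.12), so $\Sigma_j$ is positive definite.

We first show that $\lambda_j$ is attained at a probability vector, a property of convex covariances that goes back to Hájek (1956). Let $y^*$ minimize $y^\top\Sigma_jy$ over probability vectors, with value $\lambda$. Then $(\Sigma_jy^*)_i\ge\lambda$ for all $i$, with equality on the support of $y^*$.

Between consecutive support points, $(\Sigma_jy^*)_i$ is convex in $i$. Beyond the extreme support points, it decreases outwards. Hence it equals $\lambda$ for all $i$, which proves $\lambda=\lambda_j$.

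For $b\in(0,1)$ and $z\in[0,1]$,

$$\frac{\tilde\varphi(jz)}{\tilde\varphi(j)}\ge\frac{\tilde\varphi(j(z\vee b))}{\tilde\varphi(j)}\longrightarrow(z\vee b)^{-\alpha}$$

uniformly. Consider the probability measures with masses $y_i^*$ at the points $i/j$. Passing to weakly convergent subsequences and then letting $b\to0$ gives $\liminf\lambda_j/\tilde\varphi(j)\ge\mathcal E_\alpha^*$.

By monotonicity of $\lambda_j$, there is therefore $j_0$ such that

$$(M^{-2}+\lambda_j^{-1})^{-1}\ge(1-\zeta)\mathcal E_\alpha^*\tilde\varphi(j+j_0)\quad\text{for all }j\ge0 .$$

Since $\tilde\varphi$ is convex and decreasing, Jensen's inequality bounds (7.11) from below by

$$(1-\zeta)\mathcal E_\alpha^*\tilde\varphi(n+j_0)\sim(1-\zeta)^2\mathcal E^*_\alpha\varphi(n).$$

Letting $\zeta\to0$ completes assertion 3. ∎

### 7.3. Proof of Corollary 3.1

Fix $\zeta\in(0,1)$. By (7.7) with $c=1$, we can choose $W$, and then a partition satisfying (3.1), so that

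$$\Big(\big\{L^2B(W)^2+\sigma^2\|\widehat W\|^2\big\}^{1/2}+2\omega\bar\mu(1+C_\Psi)L\Big)^2<(1+\zeta)C_* .$$

Choose $k\ge4$ with $\log(12J)\le\zeta\sqrt k$. Define the real number $n$ by $(1+\zeta)C_*n^{-r}=\varepsilon^2$, and put

$$h=n^{-1/(2\beta+d)},\qquad T=\Big\lceil \frac{n(\eta h)^d}k\Big\rceil,\qquad m=s=\Big\lceil\frac{\zeta}{J(\eta h)^d}\Big\rceil .$$

Then $v_0\le\sigma^2\|\widehat W\|^2n^{-r}$. Since $Ts\asymp n$, (7.9) gives $v_1=o(n^{-r})$. For all $\varepsilon$ below a threshold not depending on $c$ or $\rho$, we thus have

$$V\le\varepsilon^2,\qquad T\ell\le(1+\zeta)\Big(2\zeta+\frac{1+\zeta}c\Big)n .$$

Let $\zeta\to0$ so slowly that these inequalities remain valid and $Rh\to0$. Theorem 3.1 then gives the stated properties.

Conversely, suppose a plan has MSE at most $\varepsilon^2$ on $\mathcal P$ and $n'=\lceil\sup_{\mathcal P}E\tau\rceil$ is finite. Then $\mathcal R_{n'}\le\varepsilon^2$. By Theorem 3.2, $n'\to\infty$ as $\varepsilon\to0$, and $(1+o(1))C_*(cn')^{-r}\le\varepsilon^2$. ∎

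### 7.4. Proof of Theorem 4.1

On $\{\tau>N\}$ the squared error is at most $M^2$, so assertion 1 follows from Theorem 3.1. Under (3.3) we have $T\asymp N^r$, and $3^{-T}$ is negligible. Assertion 2 follows from Section 7.2.2 and $\mathcal R_N\le\mathcal R^0_N$. The upper bound in assertion 3 follows from (7.8) and (7.10) with $\alpha=r$.

For the lower bound, fix $b\in(0,1]$, $A'\in(0,A)$, $\zeta>0$ and a pair $(g,\theta)$ with finite denominator in (7.6). Put $\theta'=\theta+\zeta H_b\in\mathcal H_b$. By uniform continuity of $\theta$, for large $N$,

$$\theta'(i/N)\ge\theta(z)\quad\text{for }z\in[(i-1)/N,\,i/N],\quad 1\le i\le N. \tag{7.13}$$

Let $h=N^{-1/(2\beta+d)}$, $f_0(x)=h^\beta g((x-x^0)/h)$ and $\theta_i=h^\beta\theta'(i/N)$. For $i\le N$ let $\varsigma_i$ be the projection of $f_0(x_i)/\theta_i$ onto $[-1,1]$, and for $i>N$ put $\varsigma_i=0$. Define

$$\Phi_{ij}=A'(|i-j|+bN)^{-r},\qquad\Sigma_{ij}=(\sigma^2-\Phi_{11})\chi(i=j)+\varsigma_i\varsigma_j\Phi_{ij}.$$

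We have $\varphi(l)\ge A'l^{-r}$ beyond a fixed lag, $\varphi$ is positive at the remaining lags, and $\Phi_{11}\to0$. So $\Sigma$ meets the conditions of Lemma 7.1 for large $N$.

Since $h^{2\beta}=N^{-r}$, the reproducing property gives, for $y\in\mathbb R^N$,

$$\Big(\sum_iy_i\varsigma_i\theta_i\Big)^2\le\frac{\|\theta'\|_b^2}{A'}\sum_{i,j}y_iy_j\varsigma_i\varsigma_j\Phi_{ij}.$$

Also $|f_0(x_i)-\varsigma_i\theta_i|=(|f_0(x_i)|-\theta_i)_+$. By the Cauchy–Schwarz inequality,

$$I_N=\sup_{y\ne0}\frac{(y^\top\mathbf f_N)^2}{y^\top\Sigma_Ny}\le\frac{\sum_{i\le N}(|f_0(x_i)|-\theta_i)_+^2}{\sigma^2-\Phi_{11}}+\frac{\|\theta'\|_b^2}{A'} .$$

By (7.13) and $h^{2\beta+d}=1/N$, the sum in the last numerator has expectation at most $c\iint(|g|-\theta)_+^2$. Apply Lemma 7.1 with $\tau=N$, followed by Jensen's inequality. Let $N\to\infty$, then $\zeta\to0$ and $A'\to A$. Lemma 7.2 yields

$$\liminf_{N\to\infty}N^r\mathcal R_N^0\ge\Lambda_b(A).$$

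It remains to prove that $\liminf_{b\to0}\Lambda_b(A)\ge\Lambda(A)$. Choose $W$ within $b$ of the infimum defining $\Lambda_b(A)$. Since $\Lambda_b(A)\le\Lambda(A)$ and $H_b\ge2^{-r}$ on $[-1,1]$, we have $\int\mu_W\le C$, with $C$ independent of $b$.

Fix $\zeta\in(0,1)$. Extend $W$ and $\mu_W$ by zero, and convolve them in $z$ with the uniform density on $[0,\zeta]$. Call the results $W'$ and $\mu'$. Then

$$\|W'\|\le\|W\|,\qquad\mu_{W'}\le\mu'\le C/\zeta,\qquad\mathcal E^b(\mu')\le\mathcal E^b(\mu_W).$$

The last inequality holds because $\mathcal E^b$ is convex and translation invariant. Furthermore,

$$\mathcal E_r(\mu')-\mathcal E^b(\mu')\le\frac{C^2}\zeta\int_{-2}^2\big(|z|^{-r}-H_b(z)\big)dz\longrightarrow0,\qquad b\to0 .$$

The kernel $W''(z,u)=(1+\zeta)W'((1+\zeta)z,u)$ belongs to $\mathcal W$ and satisfies

$$B(W'')=B(W),\qquad\|W''\|^2=(1+\zeta)\|W'\|^2,\qquad\mathcal E_r(\mu_{W''})=(1+\zeta)^r\mathcal E_r(\mu_{W'}).$$

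Hence $\Lambda(A)\le(1+\zeta)\liminf_{b\to0}\Lambda_b(A)$. Let $\zeta\to0$. ∎

### 7.5. Proof of Proposition 4.1

Use the regressors of Section 7.2.1. Let $g$ be smooth, compactly supported and equal to one near the origin. Define $h$ by $3\varepsilon h^{-\beta}[g]=L$, and put $f_1(x)=3\varepsilon g((x-x^0)/h)$. This function satisfies (f) if $3\varepsilon\le M$. The vector $\mathbf f=(f_1(x_i))_{i\le N}$ has $E|\mathbf f|^2\le C'N\varepsilon^{2+d/\beta}$.

The pair consisting of $f_1$ and zero noise belongs to $\mathcal P$. By Chebyshev's inequality, the estimator evaluated at the responses $\mathbf f$ is at least $\varepsilon$ with probability at least $3/4$. With probability at least $1/2$, this event occurs together with $|\mathbf f|^2\le4E|\mathbf f|^2$.

Now let $f\equiv0$ and $q=\sigma^2/(2\sigma^2+|\mathbf f|^2)$. Given $X$, let $(\delta_i)_{i\le N}$ equal $\mathbf f$ or $-\mathbf f$, each with probability $q/2$. Otherwise let it be centred Gaussian with the positive definite covariance matrix $(\sigma^2\mathrm{Id}-q\mathbf f\mathbf f^\top)/(1-q)$. Put $\delta_i=0$ for $i>N$.

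The first $N$ noises have conditional mean zero and covariance $\sigma^2\mathrm{Id}$, so Assumption (Δ) holds. The outcome $(\delta_i)_{i\le N}=\mathbf f$ alone contributes at least

$$\frac{\varepsilon^2}{4}\cdot\frac{\sigma^2}{2\sigma^2+4C'N\varepsilon^{2+d/\beta}}$$

to the MSE, which proves the proposition. ∎
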